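\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\len}{\mathit{len}}
\newcommand{\numstr}{\mathit{numstr}}

\begin{document}

\title{A Direct Proof of Undecidability for Strings,\\
Linear Arithmetic over Length, and String-Number Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ganesh and Berzish showed that satisfiability is undecidable for the
quantifier-free theory $T_{s,n}$ of string equations, linear arithmetic
over length, and binary string-number conversion. Their proof, like the
later proofs known to us, rests on the negative solution of Hilbert's
tenth problem. We give a short reduction from the Post correspondence
problem, whose undecidability is the only result we assume. First, a
single congruence expresses both multiplication and exponentiation in
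$T_{s,n}$, and the binomial theorem then expresses bitwise inclusion.
Second, we use these operations to state a correspondence problem as an
explicit system of constraints. The resulting formulas are conjunctions
of atoms and contain no string equations.
\end{abstract}

\section{Introduction}

Programs concatenate strings, measure them, and read them as numbers. The
theory $T_{s,n}$ models these three operations together with string
equality and linear arithmetic. Although string equations alone are
decidable~\cite{makanin}, Ganesh and Berzish~\cite{GB} proved that
satisfiability for $T_{s,n}$ is not.

Their argument is the last link of a long chain. They observe that
appending zeros to a numeral expresses the \emph{shift} $x2^y$. They then
cite B\"uchi and Senger~\cite{BS}, who define multiplication from
addition and the shift by means of a divisibility lemma of Julia
Robinson. Undecidability finally comes from the
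Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem~\cite{DPR,Mat70}.
Other definitions of multiplication have appeared
recently~\cite{rybalov,MS}, the shortest being that of Mansutti and
Starchak, but they too end with an appeal to DPRM.

This chain makes a detour. A standard proof of DPRM~\cite{JM91} encodes
computations using exponentiation, and then develops the theory of the
Pell equation in order to recover exponentiation from multiplication. In
$T_{s,n}$, powers of two are available from the start.

\subsection{Problem Statement}

We ask for a short and complete proof that satisfiability for $T_{s,n}$
is undecidable. It should start from a basic undecidable problem, and
should cite neither the B\"uchi--Senger theorem nor any theorem about
Diophantine equations.

\subsection{Contributions in Detail}

\begin{enumerate}
\item We obtain multiplication and exponentiation from the shift by using
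  one congruence twice. No divisibility lemma and no Pell equation is
  needed. Bitwise inclusion, also called masking, follows in the
  classical way. (Section~\ref{sec:express})

\item We reduce the Post correspondence problem to satisfiability for
  $T_{s,n}$. The reduction is verified by comparing the digits of two
  numbers. It proves the theorem of Ganesh and Berzish in full, already
  for conjunctions of atoms without string equations.
  (Section~\ref{sec:undec})
\end{enumerate}

The contribution is the short route; the tools are known. The formula for
the shift is adapted from~\cite{GB}, the congruence comes from work on
elementary functions~\cite{mazzanti,marchenkov}, and the use of masks to
check a whole computation at once is due to Jones and
Matiyasevich~\cite{JM84}. We prove everything that we take from these
sources.

Section~\ref{sec:prelim} fixes notation, and Sections~\ref{sec:express}
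and~\ref{sec:undec} contain the proof. Section~\ref{sec:related} reviews
earlier work and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Syntax and Semantics of $T_{s,n}$}

\noindent{\bf Terms and Formulas:} String terms are built from variables
and constants by concatenation, written $\cdot$. Numeric terms are built
by addition from variables, constants, and lengths $\len(s)$ of string
terms. The atoms are string equations $s=s'$, numeric comparisons $t=t'$
and $t<t'$, and conversions $\numstr(t,s)$. The formulas of $T_{s,n}$ are
the Boolean combinations of atoms.

\smallskip
\noindent{\bf The Canonical Model:} Strings range over
$\{\mathtt0,\mathtt1\}^*$ and numbers over $\N=\{0,1,\dots\}$. We write
$|w|$ for the length of a string $w$ and $[w]$ for its value in binary,
most significant digit first, with $[\epsilon]=0$. Thus
\begin{equation}\label{eq:concat}
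  [ww']=2^{|w'|}[w]+[w'].
\end{equation}
The atom $\numstr(i,w)$ means $i=[w]$. As in~\cite{GB}, leading zeros are
allowed. It makes no difference to the proof whether
$\numstr(0,\epsilon)$ is taken to be true or false.

\subsection{Logic Definitions}

\noindent{\bf The Satisfiability Problem:} Given a formula of $T_{s,n}$,
decide whether some assignment to its variables makes it true in the
canonical model.

\smallskip
\noindent{\bf Expressibility:} We call a relation on $\N$
\emph{expressible} if it is defined by an existentially quantified
conjunction of atoms. A function is expressible if its graph is.

Expressible functions and relations may be nested freely inside a
conjunction. To remove them, name each subterm by a fresh variable and
insert the defining formulas, with their bound variables renamed apart.
Dropping the existential quantifiers then leaves an equisatisfiable
conjunction of atoms. This translation is effective.

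\section{Result 1: Expressibility of Exponentiation and Masking}
\label{sec:express}

\subsection{Proof Idea}

Modulo $2^c-a$, the number $2^c$ equals $a$. A power of $a$ is therefore
the remainder of a power of two, provided $c$ is large. We take $c$
itself to be a power of two, so that multiplying by $c$ is a shift. Once
we have powers, we can read off binomial coefficients, and their parity
compares two numbers bit by bit.

\subsection{The Two Lemmas}

\begin{lemma}[Exponentiation]\label{lem:exp}
The functions $x2^y$, $xy$ and $a^n$ (with $0^0=1$) are expressible.
\end{lemma}

\begin{proof}
For the shift, $p=x2^y$ holds if and only if there are strings $S,Z$ with
\[
  \numstr(x,S)\ \wedge\ \numstr(0,\mathtt0\cdot Z)\ \wedge\
  \len(Z)=y\ \wedge\ \numstr(p,S\cdot Z).
\]
Indeed, the two middle atoms say that $Z$ consists of $y$ zeros, and then
$[SZ]=[S]2^y$.

Now put $c=2^{a+n}$. Since $c\ge(a+1)(n+1)$, we have
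\[
  a^n+a\ <\ 2^{an}+2^a\ \le\ 2^{an+a+1}\ \le\ 2^c .
\]
Moreover $2^{cn}\equiv a^n\pmod{2^c-a}$. So $a^n$ is the remainder of
$2^{cn}$ on division by $2^c-a$, that is,
\begin{equation}\label{eq:power}
  p=a^n\iff\exists q:\quad 2^{cn}+qa=q2^c+p\ \ \wedge\ \ p+a<2^c .
\end{equation}
As $cn=n2^{a+n}$, every term on the right is built from sums and shifts,
except for the product $qa$.

If we substitute $2^x$ for $a$, then $qa$ is a shift too. Hence the
function $(2^x)^y$ is expressible. So is multiplication, because $z=xy$
if and only if $2^z=(2^x)^y$. With multiplication available,
(\ref{eq:power}) expresses $a^n$ for arbitrary $a$. \qed
\end{proof}

From here on all variables in our formulas are numeric. Write
$x\preceq y$ if every binary digit of $x$ is at most the corresponding
digit of $y$.

\begin{lemma}[Masking]\label{lem:mask}
The relation $x\preceq y$ is expressible.
\end{lemma}

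\begin{proof}
Let $y=\sum_{i\in I}2^i$ be the binary expansion of $y$. For polynomials
in $t$ modulo $2$, repeated squaring gives
$(1+t)^{2^i}\equiv1+t^{2^i}$, and therefore
\[
  (1+t)^y\ \equiv\ \prod_{i\in I}\bigl(1+t^{2^i}\bigr)
  \ =\ \sum_{x\preceq y}t^x .
\]
So $x\preceq y$ if and only if $\binom yx$ is odd, where $\binom yx=0$
for $x>y$.

Put $D=2^{y+1}$. The coefficients $\binom yj$ are less than $D$, so they
are the base-$D$ digits of $(1+D)^y$. Since $D$ is even,
$\lfloor(1+D)^y/D^x\rfloor$ has the same parity as $\binom yx$. Thus
\[
  x\preceq y\iff\exists h,l:\quad (1+D)^y=(2h+1)D^x+l\ \ \wedge\ \ l<D^x,
\]
and the right side is expressible by Lemma~\ref{lem:exp}. \qed
\end{proof}

\section{Result 2: Undecidability of Satisfiability for $T_{s,n}$}
\label{sec:undec}

\subsection{The Correspondence Problem, and Post's Result}

An instance of the \emph{Post correspondence problem} is a list
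$(u_1,v_1),\dots,(u_r,v_r)$ of $r\ge1$ pairs of nonempty binary strings.
A \emph{match} is a sequence $i_0,\dots,i_{n-1}$ of indices in
$\{1,\dots,r\}$, with $n\ge1$, such that
$u_{i_0}\cdots u_{i_{n-1}}=v_{i_0}\cdots v_{i_{n-1}}$.

\begin{theorem}[Post~\cite{post}]\label{thm:post}
It is undecidable whether a given instance has a match.
\end{theorem}

\subsection{Proof Idea}

Code a string $w$ by the number $[\mathtt1w]$; distinct strings get
distinct codes. By~(\ref{eq:concat}), appending $u$ turns the code $x$
into $2^{|u|}x+[u]$. We store the codes of the successive partial
concatenations as digits in a large base $B$. A number $E_i$ marks the
positions at which the index $i$ is chosen, and a number $X_i$ holds the
codes at those positions. Then $2^{|u_i|}X_i+[u_i]E_i$ appends $u_i$ at
all these positions at once. Multiplication by $B$ moves each result to
the next position, so one equation checks every step.

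\subsection{The Undecidability Theorem}

\begin{theorem}\label{thm:main}
No algorithm decides satisfiability for $T_{s,n}$. This remains true for
conjunctions of atoms that contain no string equations.
\end{theorem}

\begin{proof}
{\bf The Reduction.} Given an instance $(u_1,v_1),\dots,(u_r,v_r)$, let
$d$ be the maximum of $r$ and all the lengths $|u_i|,|v_i|$. Consider the
following system in the unknowns $k,m,n,z,B,E,E_i,X_i,Y_i$, where $i$
ranges over $1,\dots,r$:
\begin{gather}
  m+1=2^k,\qquad B=2^{k+d},\qquad 0<n,\label{eq:base}\\
  1+BE=E+B^n,\qquad E_i\preceq E,\qquad \sum_iE_i=E,\label{eq:select}\\
  X_i\preceq mE_i,\qquad
  1+B\sum_i\bigl(2^{|u_i|}X_i+[u_i]E_i\bigr)=\sum_iX_i+zB^n,\label{eq:top}\\
  Y_i\preceq mE_i,\qquad
  1+B\sum_i\bigl(2^{|v_i|}Y_i+[v_i]E_i\bigr)=\sum_iY_i+zB^n.\label{eq:bottom}
\end{gather}
The formulas in Lemmas~\ref{lem:exp} and~\ref{lem:mask} translate it
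effectively into an equisatisfiable conjunction of atoms without string
equations. By Theorem~\ref{thm:post}, it suffices to show that the system
has a solution exactly when the instance has a match.

\smallskip
\noindent{\bf What the Constraints Say.} Fix $k,m,n,B$
satisfying~(\ref{eq:base}). Then $B$ is a power of two and $B>r$.

The first equation of~(\ref{eq:select}) says that $E=\sum_{j<n}B^j$, and
$E_i\preceq E$ says that $E_i$ is the sum of a subset of these powers.
Since $r<B$, adding the $E_i$ causes no carry in base $B$. So
$\sum_iE_i=E$ says that each of these powers occurs in exactly one $E_i$.
The solutions of~(\ref{eq:select}) thus correspond to the index sequences
$i_0,\dots,i_{n-1}$, through
\[
  E_i=\sum_{j:\,i_j=i}B^j .
\]

Fix such a sequence. Since $m=2^k-1<B$, the masks in~(\ref{eq:top}) say
that
\[
  X_i=\sum_{j:\,i_j=i}x_jB^j
  \qquad\text{for some }x_0,\dots,x_{n-1}\in\{0,\dots,m\}.
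\]
Writing $x_n$ for $z$, the equation in~(\ref{eq:top}) becomes
\[
  1+\sum_{j<n}\bigl(2^{|u_{i_j}|}x_j+[u_{i_j}]\bigr)B^{j+1}
  \ =\ \sum_{j<n}x_jB^j+x_nB^n .
\]
Each coefficient in parentheses is less than
$2^{|u_{i_j}|}(x_j+1)\le2^{d+k}=B$. Compare the lowest $n$ base-$B$
digits of the two sides, and their quotients by $B^n$. The equation holds
if and only if $x_0=1$ and $x_{j+1}=2^{|u_{i_j}|}x_j+[u_{i_j}]$ for all
$j<n$. By~(\ref{eq:concat}), this is equivalent to
\begin{equation}\label{eq:codes}
  x_j=[\mathtt1u_{i_0}\cdots u_{i_{j-1}}]\qquad(0\le j\le n).
\end{equation}
The same analysis applies to~(\ref{eq:bottom}), with $v$ in place of $u$.

\smallskip
\noindent{\bf Soundness and Completeness.} A solution of the system
yields an index sequence with
\[
  [\mathtt1u_{i_0}\cdots u_{i_{n-1}}]\ =\ z\ =\
  [\mathtt1v_{i_0}\cdots v_{i_{n-1}}],
\]
and this sequence is a match. Conversely, given a match, let $z$ be this
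common value and choose $k$ with $z<2^k$. This determines $m,B,E$ and the
$E_i$. The numbers~(\ref{eq:codes}) are at most $z\le m$, so they define
$X_i$ satisfying~(\ref{eq:top}). The $Y_i$ are obtained in the same way.
\qed
\end{proof}

\subsection{Discussion}

The shortest earlier argument we know combines the shift formula
of~\cite{GB} with~\cite[Lemma~3.2 and Example~3.1]{MS}. It defines
divisibility through the equivalence of $x\mid y$ with
$2^x-1\mid2^y-1$, defines multiplication by two divisibility conditions,
and cites DPRM. It is brief because the cited theorem does most of the
work.

A reader who accepts such a citation can stop our proof after
Lemma~\ref{lem:exp}. That lemma translates every equation over $\N$ built
from addition, multiplication and exponentiation into $T_{s,n}$.
Solvability of such equations is undecidable by the 1961 theorem of
Davis, Putnam and Robinson~\cite{DPR}, so even on this reading
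Matiyasevich's part of DPRM is not needed.

Lemma~\ref{lem:mask} and Theorem~\ref{thm:main} remove that citation as
well. Suppose the earlier argument is written out in full, with DPRM
proved as in~\cite{JM91}. Our proof keeps its shift formula and its
masking lemma. The divisibility arguments and the whole theory of the
Pell equation are replaced by~(\ref{eq:power}). The arithmetization of
register machines is replaced by (\ref{eq:base})--(\ref{eq:bottom}),
which have no control states, jumps or zero tests to handle. Post's
theorem takes the place of the halting problem for register machines as
the starting point. It is a textbook result whose proof involves no
number theory.

\section{Related Work}
\label{sec:related}

\subsection{Theories of Strings and Power Arithmetic}

The undecidability of $T_{s,n}$ is the main result of Ganesh and
Berzish~\cite{GB}. Their reduction appears again in Day et
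al.~\cite{day}. The underlying theorem of B\"uchi and Senger~\cite{BS}
says that the existential theory of $\N$ with addition and the shift is
undecidable. Rybalov~\cite{rybalov} proves a version over the positive
integers, by defining squaring from divisibility and the integer
logarithm. Since strings enter our proof only through the shift, it also
reproves the theorem of B\"uchi and Senger.

Word equations with length constraints have recently been shown to be
undecidable even without $\numstr$. Proofs are given by
Gambhir~\cite{gambhir} and by Mansutti and Starchak~\cite{MS}, who also
report an announcement by Li. This stronger result implies the
undecidability of $T_{s,n}$. Both~\cite{gambhir} and~\cite{MS} need a
substantial analysis of word equations before they can define
multiplication and apply DPRM. Both test products by divisibility, a
technique that~\cite{MS} credits to Kosovskii and Lipshitz.

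\subsection{Exponential Diophantine Techniques}

The identity $a^n=2^{cn}\bmod(2^c-a)$, usually with $c=an+a+1$, is
familiar from the study of bases for the Kalm\'ar elementary
functions~\cite{mazzanti,marchenkov}. In that line of work, Prunescu,
Sauras-Altuzarra and Shunia~\cite{PSS} show that addition, remainder and
$2^x$ already form a basis. We have neither remainder nor multiplication
as a primitive. This is why Lemma~\ref{lem:exp} takes $c$ to be a power
of two and treats the bases $2^x$ first. Recovering a product from
$(2^x)^y$ is a classical device.

Reading binomial coefficients as digits of a power goes back to Julia
Robinson~\cite{robinson}, and the parity criterion in
Lemma~\ref{lem:mask} is Lucas's theorem modulo $2$.
Matiyasevich~\cite{Mat76} gave a purely existential arithmetization of
Turing machines using exponentiation. Jones and Matiyasevich~\cite{JM84}
did so for register machines, using the relation $\preceq$ and one
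equation for the entire history of each register. Lemma~\ref{lem:mask} is
their description of $\preceq$, and the proof of Theorem~\ref{thm:main}
adapts their method to the correspondence problem.

\section{Conclusions and Future Work}
\label{sec:concl}

The undecidability of $T_{s,n}$ follows from Post's theorem by one
congruence, the binomial theorem, and the uniqueness of base-$B$
expansions. The argument depends on $\numstr$ to supply the shift, so it
does not cover word equations with length constraints alone. We do not
know whether that problem admits a comparably direct reduction.

\end{document}
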